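# A polynomial bound on the latent dimension of totally unimodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many latent variables a totally unimodular (TU) sparsity model can need. Consider a TU penalty on $p$ coefficients with integer weights, whose finite values differ by at most $K$. We show that it has an exact TU description of size polynomial in $p$ and $K$, however large the description that defines it. In particular, every family of supports that TU constraints can express at all can be expressed by TU constraints of size polynomial in $p$. A randomized algorithm finds the small description in time polynomial in the input size and $K$, and a polynomial dependence on $K$ is necessary.

## 1 Introduction

Structured sparse recovery estimates a vector in $\mathbb R^p$ from few measurements by using prior knowledge of its support. A common approach states this knowledge as a penalty $F(s)$ on the indicator vector $s\in\{0,1\}^p$ of the support, and then minimizes the convex envelope of the penalty. El Halabi and Cevher [4] observed that many penalties in use have the form

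$$F(s)=\min_{\omega\in\{0,1\}^m}\{d^T\omega+e^Ts:\ M\beta\le c\},\qquad \beta=\begin{bmatrix}\omega\\ s\end{bmatrix},\tag{1}$$

where $M$ is TU, $c$ is integral, and $\min\emptyset=\infty$. They called these *TU penalties*, and showed that the convex envelope over the unit $\ell_\infty$-ball is given by the linear relaxation of (1).

This makes the envelope tractable in the size of the description. That size is governed by $m$, since a TU matrix with $n$ columns has at most $n^2+n+1$ distinct rows [7]. However, nothing in (1) ties $m$ to $p$. Call the least possible $m$ the *latent dimension* of $F$. Our question is:

> How large can the latent dimension of a TU penalty on $p$ coefficients be?

Integrality of the relaxation alone does not give small descriptions. Matroid polytopes are described by totally dual integral systems, the extension suggested in [4, Remark 4], yet some of them need exponentially large linear programs even with latent variables [12].

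Positive results are known for networks. Hagerup et al. [6] preserve all terminal cuts with a number of vertices that is doubly exponential in the number of terminals. The cut-covering lemma of Kratsch and Wahlström [9] gives $O(k^3)$ vertices for $k$ terminals of unit capacity. This answers our question when (1) describes a flow without costs, or a minimum cut of small integer value. Later extensions [15, 16] treat other problems on graphs. For general TU matrices, the closest work we know is by Jansen and Kratsch [8]. They replace a TU subsystem by constraints that exclude its infeasible boundary assignments one at a time, which is exponential in the number of boundary variables.

We make the following contributions. For integer weights and values within a range $K$, we bound the latent dimension by $O(p^{13}K^9)$, for every TU matrix. We show that a power of $K$ is needed already for group intersection penalties. Along the way, we extend the cut-covering argument to minimum-cost flows. As consequences, there are only $2^{\mathrm{poly}(p)}$ TU support models, and binary programs that differ from a TU program in a few small entries have polynomial kernels.

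The proof splits the model along Seymour's decomposition [14], whose tree and pieces can both be arbitrarily large. We remove the branches that carry no coefficient, shorten the long paths, and compress the pieces that remain.

## 2 Preliminaries

We write $x_Q$ for the restriction of $x$ to $Q$, and $z_+=\max\{z,0\}$. A *sign vector* has entries in $\{0,\pm1\}$. A sum of vectors is *conformal* if no cancellation occurs in any coordinate. A *rounding* of $x$ is an integral vector between $\lfloor x\rfloor$ and $\lceil x\rceil$.

**Definition 1 (Regular space).** A subspace $L\subseteq\mathbb R^E$ is *regular* if it is the kernel of a TU matrix.

The circulations of a digraph form a regular space. So do its *tensions*, the vectors of potential differences $\pi(\mathrm{head}\,a)-\pi(\mathrm{tail}\,a)$. We use three standard facts [11, 13].

- **R1.** $L$ is regular iff every $x\in L$ is the mean of a random rounding of $x$ that lies in $L$.
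- **R2.** Orthogonal complements and coordinate projections of regular spaces are regular.
- **R3.** Every vector of a regular space is a conformal sum of positive multiples of sign vectors of the space. The multiples can be taken integral if the vector is integral.

The forward direction of R1 is the Hoffman–Kruskal theorem. For the converse, let $x\in L$ have minimal support and $\|x\|_\infty=1$. Any rounding of $x$ in $L$ must equal $x$, so $x$ is a sign vector. This is Tutte's characterization of regularity.

**Definition 2 (System).** A *system* consists of a regular space $L\subseteq\mathbb R^E$, a set $Q\subseteq E$ of *ports*, and a cost $\phi_a:\mathbb R\to\mathbb R\cup\{\infty\}$ for each $a\notin Q$. Each cost is convex and polyhedral. Its breakpoints, the finite ends of its domain, and its finite values at integers are integers. The *size* of the system is $|E|$, and its *value function* is

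$$v(\xi)=\min\Big\{\sum_{a\notin Q}\phi_a(x_a):\ x\in L,\ x_Q=\xi\Big\}.$$

The system is *normal* if $\phi_a\ge0=\phi_a(0)$ for all $a\notin Q$.

The random rounding in R1 has the same expected cost as $x$. Hence for integral $\xi$ we may restrict the minimum to integral $x$.

**Lemma 1.**

(a) *If an integral $x^0$ minimizes the cost over all of $L$, then some normal system on $L$ has value function $\xi\mapsto v(x^0_Q+\xi)-v(x^0_Q)$.*

(b) *In a normal system, if $\xi$ is integral and $v(\xi)<\infty$, then $v(\xi)$ is attained by an integral $x$ with $\|x\|_\infty\le\|\xi\|_1$.*

*Proof.* (a) By duality, some $y\in L^\perp$ has $y_Q=0$ and $y_a\in\partial\phi_a(x^0_a)$ for $a\notin Q$. These intervals have integral or infinite ends, so by R1 and R2 we can take $y$ integral. Use the costs $\phi_a(x^0_a+z)-\phi_a(x^0_a)-y_az$.

(b) Write an integral optimum as a conformal sum of sign vectors, and drop those that vanish on $Q$. The cost does not increase, and at most $\|\xi\|_1$ terms remain. ∎

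The longer proofs below are given in the appendices.

## 3 Compression of TU penalties

### 3.1 Upper and lower bounds

Throughout, $F\not\equiv\infty$ is given by (1), and $K\ge1$ is an integer such that any two finite values of $F$ differ by at most $K$.

**Proposition 1 (Compression).** *If $d$ and $e$ are integral, then $F$ has a description (1) with a TU matrix, integer weights, $O(p^{13}K^9)$ latent variables and $O(p^{12}K^9)$ constraints. A randomized algorithm finds it, with high probability, in time polynomial in $K$ and the size of the given description.*

**Remark 1.** The term $e^Ts$ can be removed before compressing and restored afterwards. So if $d=0$, then $O(p^{13})$ latent variables suffice for every real $e$. In particular, this bound holds for the set of feasible supports of any TU penalty, which we call a *TU support model*.

The group intersection penalty of [4], with unit weights, counts the groups that meet the support. With $K$ groups its values lie in $\{0,\dots,K\}$.

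**Proposition 2 (Lower bound).** *Let $p\ge4$ and $K\le2^{p/2}$. There are $K$ groups such that every description (1) of their intersection penalty, even with real weights, has $m+p=\Omega((pK)^{1/3})$.*

### 3.2 Trees of pieces

**Definition 3 (Tree of pieces).** Regular spaces $L_t\subseteq\mathbb R^{E_t}$, indexed by the nodes of a tree, form a *tree of pieces* if only adjacent nodes share elements, and each *interface* $I=E_t\cap E_{t'}$ of adjacent nodes satisfies one of the following:

- $|I|\le1$;
- $|I|=3$, and $\sum_{a\in I}x_a=0$ on both $L_t$ and $L_{t'}$.

An interface of the second kind is a *triple*. The *join* is the space $\{x: x_{E_t}\in L_t\text{ for all }t\}$.

**Lemma 2 (Gluing).** *The join is regular.*

*Proof.* By induction it suffices to join two spaces along an interface $I$. Given $x$ in the join, apply R1 on each side. The roundings of $x_I$, with sum zero if $|I|=3$, are affinely independent. The two random roundings have the same mean on $I$, and hence the same law on $I$. Couple them to agree there. This proves R1 for the join. ∎

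A *star* is the set of all arcs at a vertex, when these all enter it or all leave it. We need the following form of Seymour's theorem.

**Lemma 3 (Decomposition).** *Every regular space is the projection of the join of a tree of pieces onto the elements outside the interfaces, where each piece is one of the following:*

1. *a tension space whose triples are directed triangles;*
2. *a circulation space whose triples are stars;*
3. *a space of dimension at most $5$ without triples.*

*The projection of a piece on any of its triples is the whole zero-sum plane. The tree can be found in polynomial time.*

### 3.3 Faithful replacements

To turn (1) into a system, take the regular space of vectors $(s,\beta,M\beta)$. The first copy of $s$ gives $p$ ports, which we call *terminals*. The coordinates of $\beta$ get their linear costs on $[0,1]$, and $(M\beta)_i$ gets the convex indicator of $(-\infty,c_i]$. Lemma 1(a) yields a minimizer $s^0$ of $F$ and a normal system with

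$$F(s)=F(s^0)+v(s-s^0)\qquad\text{for all }s\in\{0,1\}^p.\tag{2}$$

We say that a normal system satisfying (2) *represents* $F$. We apply Lemma 3 and give the interface elements cost zero, so that the join represents $F$.

Each subtree is now a normal system. Its ports are its terminals and the elements of the interfaces that leave it. Call a port vector $\xi$ *small* if it is integral and $\|\xi\|_\infty\le p$.

**Definition 4 (Faithful replacement).** Let a subtree have value function $v$. A normal system with the same ports and value function $v'$ is a *faithful replacement* if its space has sum zero on each triple leaving the subtree and, for every small $\xi$,

$$\min\{v'(\xi),K+1\}=\min\{v(\xi),K+1\},\qquad v(\xi)=\infty\ \Rightarrow\ v'(\xi)=\infty .$$

**Lemma 4.** *After a faithful replacement, the join still represents $F$.*

*Proof.* The new join is regular by Lemma 2. Let $h$ and $h'$ be the old and new values at $s-s^0$. By Lemma 1(b), each of them, if finite, is attained with a small vector on the ports of the subtree.

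If $h<\infty$, then $h\le K$, and the first condition gives $h'\le h$. If $h'<\infty$, the second condition gives $h<\infty$. Then $h'\le K$, and the first condition gives $h\le h'$. ∎

## 4 Network pieces

### 4.1 Minimum-cost flows

A *network* is a digraph with $k\ge1$ port arcs, whose flows are unconstrained. Every other arc has a capacity $u_a\in\mathbb Z_{>0}\cup\{\infty\}$ and a unit cost $c_a\in\mathbb Z_{\ge0}$. Let $\gamma(\xi)$ be the least cost of a circulation with port flows $\xi$ and $0\le x_a\le u_a$ elsewhere.

**Proposition 3 (Compression of flows).** *For every network and all integers $U,W\ge1$, there is a network with the same ports and $O(k^6U^6W^2)$ arcs whose function $\gamma'$ satisfies $\gamma'\le\gamma$ everywhere, and*

$$\min\{\gamma'(\xi),W\}=\min\{\gamma(\xi),W\},\qquad\gamma'(\xi)=\infty\iff\gamma(\xi)=\infty\tag{3}$$

*for all integral $\xi$ with $\|\xi\|_\infty\le U$. The ports keep their ends, and a vertex incident only with ports remains so. The network can be found in randomized time polynomial in the input size, $U$ and $W$.*

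The proof adapts the tensor argument of [9]. We record costs as powers of a formal variable, and replace linear spans by modules over the ring of power series.

### 4.2 Circulations and tensions

**Proposition 4 (Compression of a piece).** *A piece with $k\ge1$ ports, of any of the three types in Lemma 3, has a faithful replacement of size $O(k^6p^6K^2+k^8p^2K^8)$.*

*Proof.* In a regular space of dimension at most $5$, the coordinates are given by at most $3^5$ distinct linear forms. Merge equal non-port coordinates and add their costs.

In a circulation space, replace each non-port arc by parallel and antiparallel arcs, one for each linear part of its cost. This gives a network with $\gamma=v$. Apply Proposition 3 with $U=p$ and $W=K+1$.

In a tension space, each cost is a sum of hinges $u(\pm z-c)_+$, with $c\in\mathbb Z_{\ge0}$ and $u\in\mathbb Z_{>0}\cup\{\infty\}$, where $\infty\cdot0=0$. Using parallel and antiparallel arcs, we may assume $\phi_a(z)=u_a(z-c_a)_+$. Read $u_a$ as a capacity and $c_a$ as a unit cost. Linear programming duality gives

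$$v(\xi)=\sup_\eta\,\{-\xi^T\eta-\gamma(\eta)\}.$$

Apply Proposition 3 with $U=K+1$ and $W=kp(K+1)$, and read the result as a tension system. Since $\gamma'\le\gamma$, we have $v'\ge v$.

Now let $\xi$ be small and $v'(\xi)\ge j$, for an integer $1\le j\le K+1$. Some integral circulation in the new network has profit $-\xi^Tx_Q-\sum_{a\notin Q} c_ax_a\ge j$. Decompose it conformally into sign vectors. Their profits are integers, so at most $j$ of them already have total profit at least $j$. Their sum is feasible, and its port vector $\eta$ satisfies

$$\|\eta\|_\infty\le U,\qquad\gamma'(\eta)\le-\xi^T\eta-j<W.$$

By (3), $\gamma(\eta)=\gamma'(\eta)$, and so $v(\xi)\ge j$.

In both network cases, stars and triangles of ports are preserved. ∎

## 5 Leaves and chains

### 5.1 Leaves without terminals

A piece may have arbitrarily many neighbors, so Proposition 4 does not yet bound its size. We first absorb the leaves that contain no terminal. A leaf and its neighbor may have different types. We therefore replace the leaf by a planar system, which is of both network types.

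The lines on which $i$, $j$ or $i-j$ is an integer cut the $(i,j)$-plane into triangles. Up to sign, a convex function that is affine on these triangles is a *hive*. Alekseev, Podkopaeva and Szenes [1, Theorem 5] showed that hives arise from planar networks. Appendix C gives a direct proof of the variant we need.

**Lemma 5 (Planar realization).** *Let $f:\mathbb R^2\to\mathbb R$ be convex, affine on each triangle, and integral on $\mathbb Z^2$. For every $n\ge1$ there is a system on the circulation space of a planar digraph with $O(n^2)$ arcs such that:*

- *its three ports form a star leaving a vertex $o$, and the digraph without $o$ is connected;*
- *for integers $k,l$, its value at $(k,-l,l-k)$ is $f(k,l)-f(0,0)$ if $0\le k,l\le n$, and $\infty$ otherwise.*

**Proposition 5 (Absorption).** *$F$ is represented by a tree of pieces as in Lemma 3 in which every leaf contains a terminal.*

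*Proof.* We remove one leaf without terminals at a time. Let $I$ be its interface and $v$ its value function. If $I=\emptyset$, delete the leaf. If $|I|=1$, delete it and use $v$, restricted to $[-p,p]$, as the cost of the shared element. This is a valid cost by R1, and (2) persists by Lemma 1(b).

Let $I$ be a triple. The lines on which some coordinate $\xi_r$ is an integer triangulate the zero-sum plane. By R1, the domain of $v$ is a union of vertices, edges and triangles. Being convex, it is cut out by integral bounds on the three coordinates. (A similar description appears in [10].)

Let $f$ be the value function of the leaf with the softened costs

$$\min_{z'}\{\phi_a(z')+(K+1)|z-z'|\}.$$

Then $f$ is convex and finite on the plane, and $\min\{f,K+1\}=\min\{v,K+1\}$ at integral points. If $\tilde x$ is the random rounding from R1 of an optimum for $\xi$, then

$$f(\xi)\ge\mathbb E f(\tilde x_I)\ge f(\xi).$$

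Hence $f$ is affine on each triangle.

Apply Lemma 5 with $n=2p$, in the coordinates $\xi=(k-p,\ p-l,\ l-k)$. Subdivide the three port arcs, and use the new arcs to impose the bounds that define the domain of $v$. Normalize at $(k,l)=(p,p)$, where $f$ attains its minimum $0$. At small $\xi$, the resulting system has value $f(\xi)$ if $v(\xi)<\infty$, and $\infty$ otherwise. It is therefore a faithful replacement of the leaf.

It remains to merge this system with its neighbor. Reversing all arcs of a digraph changes neither its circulation space nor its tension space, so we do this when needed.

- If the neighbor is a circulation piece, let $I$ enter its star vertex. Delete that vertex and $o$, and let each arc of $I$ run from its tail in the neighbor to its head in the planar digraph. The join is the circulation space of the result.
- If the neighbor is a tension piece, view the replacement as the tension space of the planar dual. There $I$ is a directed triangle. Identify it with the triangle in the neighbor. The join is the tension space of the result.

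The other triples remain stars or triangles. They still project onto whole planes, because the planar system projects onto the whole plane of $I$. ∎

### 5.2 Chains

A *chain* is a path of pieces that contain no terminal and have exactly two neighbors each. It has at most six ports.

**Proposition 6 (Shortening).** *Every chain has a faithful replacement by a chain of $O(p^5K)$ of its own spaces, with modified costs.*

*Proof.* We mark pieces in two rounds. A *run* is a maximal path of unmarked pieces.

*Costs.* At most $(2p+1)^4$ small port vectors have value at most $K$. Fix an integral optimum for each of them, and mark the at most $K$ pieces in which it has positive cost. In unmarked pieces, replace each cost by the convex indicator of its zero set. This can only raise the value function, and it keeps the chosen optima, so it is faithful. There are now $O(p^4K)$ runs.

*Bounds.* Consider a run with space $L$ and ports $Q$. Its costs are indicators of intervals $J_a\ni0$. By Farkas' lemma, and R3 for $L^\perp$, a vector $\xi$ is feasible iff

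$$-y_Q^T\xi\ \le\ \sigma(y):=\sum_{a\notin Q}\ \sup_{z\in J_a}y_az\qquad\text{for all sign vectors }y\in L^\perp.\tag{4}$$

Each term of $\sigma(y)$ is a nonnegative integer or $\infty$. For each of the at most $3^6$ patterns $y_Q$, choose a $y$ that minimizes $\sigma(y)$. If $\sigma(y)<6p$, mark the pieces that contain a positive term. This marks $O(p)$ pieces per run.

In the other pieces, replace each $J_a$ by the cone it generates. Feasible vectors stay feasible. A small infeasible vector violates a chosen inequality with $\sigma(y)<6p$, and that inequality is unchanged. So this step is faithful.

*Cones.* In each remaining run, every $\sigma(y)$ is $0$ or $\infty$. Order the elements of each interface. By (4), the value function of an initial segment of the run is determined by its interface sizes and a set of sign patterns. The number of possibilities is an absolute constant. Whenever two initial segments have the same value function, replace the longer by the shorter. Each of the $O(p^5K)$ runs ends with bounded length. ∎

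### 5.3 Proof of Proposition 1

After Proposition 5 the tree has at most $p$ leaves. Call a piece a *hub* if it contains a terminal or has at least three neighbors. The hubs have $O(p)$ ports in total, and the other pieces form $O(p)$ chains. After Proposition 6, these chains contain $O(p^6K)$ pieces, each with at most six ports.

Empty the pieces that have no ports, and apply Proposition 4 to the others. By Lemma 4, we obtain a system that represents $F$ and has size

$$N=O(p^{12}K^2+p^{10}K^8)+O(p^6K)\cdot O(p^6K^2+p^2K^8)=O(p^{12}K^9).$$

Its space is the kernel of a TU matrix $A$ with at most $N$ rows.

By Lemma 1(b), we may restrict each non-terminal coordinate $x_a$ to the integers $z$ with $|z|\le p$ and $\phi_a(z)\le K$. These form an interval, with left end $\ell_a$. Write $x_a=\ell_a+\sum_j\omega_{aj}$, using at most $2p$ binary variables, and give $\omega_{aj}$ the weight

$$\phi_a(\ell_a+j)-\phi_a(\ell_a+j-1)\in[-K,K].$$

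By convexity, the least total weight for a given $x_a$ is $\phi_a(x_a)-\phi_a(\ell_a)$.

Substitute these expressions, and $s-s^0$ for the terminals, into $Ax\le0$ and $-Ax\le0$. Repeating columns and appending negated rows preserve total unimodularity. One further latent variable, forced to equal $1$, carries the additive constant. This is the required description.

For the running time, every step other than Lemma 3 and Proposition 3 reduces to polynomially many linear programs over regular spaces. Each absorbed leaf adds only $O(p^2)$ elements to its neighbor, whatever its own size, so these programs have polynomial size. ∎

## 6 Consequences

Together with [4, Proposition 1], compression makes the tractability of TU penalties independent of how they are presented.

**Proposition 7 (Convexification).** *If $d$ and $e$ are integral, the convex envelope of $x\mapsto F(\mathbb 1_{\mathrm{supp}(x)})$ over the unit $\ell_\infty$-ball is given by a linear program with $O(p^{13}K^9)$ variables and constraints.*

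There are $2^{2^p}$ families of supports, and TU constraints express very few of them.

**Proposition 8 (Counting).** *There are $2^{O(p^{25})}$ TU support models on $p$ coefficients.*

*Proof.* Each is described by a sign matrix with $O(p^{12})$ rows and $O(p^{13})$ columns. The right-hand sides can be clipped to magnitude $O(p^{13})$. ∎

By the standard bound for finite hypothesis classes, polynomially many independent labeled supports therefore suffice to learn an unknown TU support model, with no assumption on its latent variables. This bounds the sample size only, and not the running time.

**Proposition 9 (Kernelization).** *Consider a binary program $(A_0+B)x\le b$, where $A_0$ is a given TU matrix, $B$ and $b$ are integral, and $B$ has $q$ nonzero entries, of magnitude at most $\Delta$. In randomized time polynomial in the input size and $\Delta$, its feasibility reduces to that of a binary program of size polynomial in $q$ and $\Delta$.*

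*Proof.* Write each $(Bx)_i$ as a constant plus a sum of $\sum_j|B_{ij}|$ new binary variables. The program becomes a TU system together with at most $q$ linking equations. These equations involve at most $q(\Delta+1)$ variables. If the TU system is infeasible, we are done. Otherwise, take these variables as $s$, apply Proposition 1 to the TU system with zero weights, and keep the linking equations. ∎

**Remark 2.** Jansen and Kratsch [8, Theorem 7] show that no kernel polynomial in $q$ exists when the altered entries are unrestricted, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Proposition 9 shows that bounding the entries removes this obstruction for randomized kernels.

## 7 Conclusions

For TU support models, and for TU penalties with integer weights and polynomial range, polynomially many latent variables express everything that any number of them can. Two questions remain open here. Our exponents are far from the lower bound, and we have not tried to optimize them. For arbitrary real latent weights, we do not know whether the latent dimension is bounded by a function of $p$ alone. By Proposition 2, such a function would be at least exponential.

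## A Proof of Lemma 3

For binary matroids $N_1$ and $N_2$, the sum $N_1\triangle N_2$ has as its cycles the sets $C_1\triangle C_2$, where $C_i$ is a cycle of $N_i$ and the two agree on the shared elements. Taking orthogonal complements shows that its cocycles have the same description. We use Seymour's theorem in the form due to Dinitz and Kortsarz [3], as stated in [5, Theorem 2].

> For every regular matroid $N$ one can find, in polynomial time, a tree of matroids $N_t$ with the following properties. Each $N_t$ is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel ones. Only adjacent matroids intersect. Adjacent matroids share no element, one element, or a three-element circuit of both. Summing along all edges of the tree gives $N$.

**Passing to real spaces.** Write $L$ as the row space of a TU matrix, and let $N$ be the column matroid of this matrix. The integral vectors of $L$, taken modulo $2$, are the cocycles of $N$.

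For a graphic $N_t$, let $L_t$ be the tension space of an orientation of its graph. For a cographic $N_t$, take the circulation space, where we may assume that the graph is connected. In the last case, take the row space of a TU representation. It has dimension at most $5$ and no triples, since $R_{10}$ has rank $5$ and no three-element circuit.

The triples of a piece are disjoint, so we can orient them as directed triangles or directed bonds. This gives a tree of pieces. Since a triple is a circuit, each of its two pieces projects onto its whole plane.

Let $L'$ be the projection of the join onto the elements of $N$. It is regular by Lemma 2 and R2. Its integral vectors lift to integral vectors of the join by R1, so modulo $2$ they are cocycles of $N$.

Conversely, a cocycle of $N$ comes from cocycles of the $N_t$ that agree on the interfaces. Each of these is the support of a sign vector of $L_t$: take an integral $x\in L_t$ of the right parity and subtract twice a rounding of $x/2$ in $L_t$. On an interface, two such vectors agree up to sign. Choosing signs along the tree gives a vector of the join.

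Thus $L$ and $L'$ have the same reduction modulo $2$. By Camion's theorem [11], TU matrices with the same zero pattern differ only by negating rows and columns. Hence $L$ and $L'$ differ by negating coordinates, which we do inside the pieces.

**Making stars.** A similar refinement is used in [2]. Let a triple $I$ of a circulation piece be a bond, with connected sides $V_1$ and $V_2$, that is not a star.

Suppose another triple $I'$ has arcs inside both sides. Then one side, say $V_1$, contains exactly one arc $a'$ of $I'$. The bond $I'$ splits $V_1$ into two sets joined only by $a'$. One of these sets meets at most one arc of $I$. It meets exactly one, say $a$, because $x_{a'}$ is not identically zero. So $x_{a'}=\pm x_a$ for every circulation.

Contract $a'$, and recreate it on the side of $V_2$ by subdividing $a$. This preserves the circulation space, the connectivity of both sides, and all existing stars among the triples. Repeat until every other triple lies within one side.

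Now replace the digraph by the two digraphs obtained by shrinking $V_1$, or $V_2$, to a vertex. Their circulation spaces are projections of the original one, and their join along $I$ recovers it. In both, $I$ is a star. Attach them and the old neighbor across $I$ to a new tension piece, a directed triangle with each arc tripled, using three disjoint copies of $I$.

This lowers the number of non-star triples in circulation pieces by one. Repeating it proves the lemma. ∎

## B Proof of Proposition 3

Let $\kappa=2kU$. By Lemma 1(b), a capacity of $kU$ is as good as an infinite one for the vectors $\xi$ in (3). Cap all capacities at $kU$, and call a non-port arc *tight* if its capacity is smaller.

**Claim.** *If there are more than $\kappa^3(W+1)$ tight arcs, then the capacity of one of them can be raised by one while preserving (3).*

Apply the claim as long as possible, and then make the capacities that equal $kU$ infinite. No capacity is below its original value, so $\gamma'\le\gamma$.

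Keep only the ends of ports and tight arcs. Replace the infinite-capacity arcs by one such arc for each ordered pair of kept vertices that they connect by a directed path, with the cost of the cheapest such path. By flow decomposition, $\gamma'$ does not change. There are $O(\kappa^3W)$ vertices, which gives the stated size. It remains to prove the claim.

**An auxiliary network.** Split every non-port arc into arcs of unit capacity, and cap their costs at $W$. Replace each port by $U$ unit arcs of cost zero in each direction, and let $P$ be the set of these $\kappa$ arcs. For each arc of $P$, add a reverse unit arc of cost $W$. Let $Z$ be the set of all arcs outside $P$.

For $S\subseteq P$, let $\mu(S)$ be the least cost of a $0/1$ circulation that uses exactly the arcs $S$ of $P$. The reverse arcs make $\mu(S)$ finite. If $\xi$ is the net port flow of $S$, then

$$\min\{\mu(S),W\}=\min\{\gamma(\xi),W\},$$

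and every $\xi$ in (3) arises in this way.

For each tight arc $a$, let $a'$ be a spare unit copy of $a$, not included in $Z$. Say that $a$ *helps* $S$ if adding $a'$ lowers $\mu(S)$.

**At most $\kappa W$ arcs help a given $S$.** Fix an optimal circulation and integral optimal potentials. The reduced costs are then nonpositive on the used arcs of $Z$, and nonnegative on the unused ones. A helping arc has reduced cost at most $-1$, so its unit copies in $Z$ are used.

Remove from the circulation every pair formed by an arc of $P$ and its added reverse. Each remaining arc of $P$ has an unused reverse, and hence reduced cost at most $W$. The reduced costs of the remaining circulation sum to its cost, which is nonnegative. So it contains at most $\kappa W$ arcs of $Z$ with negative reduced cost.

**Helping is a linear condition.** Let $\zeta_{ab}$ be indeterminates, and let $R$ be the ring of power series in $\tau$ over $\mathbb Q(\zeta)$. The *order* of a Laurent series is its least exponent of $\tau$.

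Define a matrix $G$, indexed by $P$, $Z$ and the spares, as follows. Set $G_{ab}=\zeta_{ab}\tau^{c_a}$ if the head of $a$ is the tail of $b$, and $G_{ab}=0$ otherwise. Then add $1$ to every diagonal entry outside $P$. Write $G[X]$ for the principal submatrix on $X$.

A term of $\det G[Z\cup S]$ chooses a set $C$ with $S\subseteq C\subseteq Z\cup S$, and a permutation of $C$ that sends each arc to an arc leaving its head. Such a permutation exists iff $C$ is the support of a $0/1$ circulation. Distinct terms have distinct monomials in $\zeta$, and the exponent of $\tau$ is the cost of $C$. Hence this determinant has order $\mu(S)$. The same holds for the network with a spare added.

Since $\mu(\emptyset)=0$, the matrix $G[Z]$ is invertible over $R$. Its Schur complement $H$ in $G$ therefore has entries in $R$, and

$$\frac{\det G[Z\cup S\cup\{a'\}]}{\det G[Z\cup S]}=H_{a'a'}-H_{a',S}\,H[S]^{-1}H_{S,a'}.$$

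Define

$$T_a=H_{P,a'}H_{a',P}\in R^{\kappa\times\kappa},\qquad\lambda_S(T)=\operatorname{tr}\big(H[S]^{-1}T[S]\big).$$

The arc $a$ helps $S$ iff the quotient above has negative order. Thus

$$a\text{ helps }S\iff\lambda_S(T_a)\notin R.\tag{5}$$

**Selection.** Any finite family in $R^{\kappa\times\kappa}$ has at most $\kappa^2$ members that generate the same $R$-module as the whole family. To find them, take an entry of least order over all members and select its member. Clear that coordinate from the other members using multiples in $R$, and repeat.

Run $\kappa W$ rounds. In each round, select at most $\kappa^2$ of the unselected tight arcs whose matrices $T_a$ generate those of all unselected tight arcs.

Suppose an arc that is never selected helps $S$. Since $\lambda_S$ is $R$-linear, (5) shows that every round selected an arc that helps $S$. Then $\kappa W+1$ arcs help $S$, a contradiction. So all helping arcs are among the at most $\kappa^3W$ selected ones.

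Repeat the construction with all original costs set to zero and $W=1$. Then $\mu(S)=0$ iff $\gamma(\xi)<\infty$, and at most $\kappa^3$ arcs are selected. Any tight arc selected in neither run satisfies the claim.

**Running time.** The selection argument uses only the orders of the minors above, and there are at most $2^\kappa$ times polynomially many of them. By the Schwartz–Zippel lemma, substituting random integers of polynomial length for the $\zeta_{ab}$ preserves all these orders, except with exponentially small probability. The selection is then Gaussian elimination on rational functions of $\tau$ of polynomial degree. Each arc is raised at most $kU$ times. ∎

## C Proof of Lemma 5

Put

$$X_{ij}=f(i,j)-f(i-1,j),\qquad Y_{ij}=f(i,j)-f(i,j-1).$$

Convexity across the three kinds of edges of the triangulation gives

$$w_{ij}:=X_{i,j-1}-X_{ij}=Y_{i-1,j}-Y_{ij}\ge0,\qquad X_{ij}\ge X_{i-1,j-1},\qquad Y_{ij}\ge Y_{i-1,j-1}.\tag{6}$$

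**The digraph.** Take vertices $(i,j)$ for $0\le i,j\le n$. Join them by arcs $(i,j)\to(i,j+1)$ and $(i,j)\to(i-1,j)$, which carry any nonnegative flow at no cost. Call $(i,j)$ a *cell* if $i,j\ge1$. Split each cell into an arc of capacity $1$ and cost $-w_{ij}$.

For $1\le i,j\le n$, add entry arcs $o_1\to(i,0)$ of cost $X_{i0}$, and exit arcs $(0,j)\to o_2$ of cost $Y_{0j}$, all of capacity $1$. The ports run from $o$ to $o_1$, $o_2$ and $(0,0)$.

The two arcs entering a cell are consecutive around it, and $o_1$, $o_2$ and $(0,0)$ lie on the outer face. So the digraph is planar.

Port flows $(k,-l,l-k)$ require $0\le k,l\le n$. An integral flow then uses $k$ entries and $l$ exits. Without the ports it is acyclic, and decomposes into paths with disjoint sets of cells. Every path through a cell runs from an entry to an exit.

**Upper bound.** For $0\le r<\min\{k,l\}$, enter at $(k-r,0)$, go straight to $(k-r,l-r)$, and turn to the exit at $(0,l-r)$. Route the remaining entries $i\le k-l$ to $(0,0)$, or the remaining exits $j\le l-k$ from $(0,0)$. These paths cover exactly the cells of the rectangle $\mathcal R=\{1,\dots,k\}\times\{1,\dots,l\}$. Their cost is

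$$\sum_{i\le k}X_{i0}+\sum_{j\le l}Y_{0j}-\sum_{\mathcal R}w_{ij}=f(k,l)-f(0,0).\tag{7}$$

**Lower bound.** Subtracting a linear function from $f$ changes the costs of all flows with these port values by the same amount. So we may assume that $(k,l)$ minimizes $f$. Write $X^+$ and $Y^+$ for positive parts, and define

$$\rho_{ij}=w_{ij}-(X^+_{i,j-1}-X^+_{ij})-(Y^+_{i-1,j}-Y^+_{ij}).$$

Along a path through cells, list its entry cost and then $X_{i,j-1},X_{ij}$ for each of its cells. By (6) and convexity, this sequence is nonincreasing. Likewise, listing $Y_{ij},Y_{i-1,j}$ for each cell and then the exit cost gives a nondecreasing sequence. The two brackets in $\rho_{ij}$ therefore sum along the path to at most the positive parts of its entry and exit costs. Hence the flow costs at least

$$\sum_{\text{used entries}}\min\{X_{i0},0\}+\sum_{\text{used exits}}\min\{Y_{0j},0\}-\sum_{\text{used cells}}\rho_{ij}.\tag{8}$$

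Let $\delta_{ij}=f(i,j)-f(i-1,j-1)=X_{ij}+Y_{i-1,j}=X_{i,j-1}+Y_{ij}$. By (6), it is nondecreasing in both indices. Moreover,

$$\rho_{ij}=\int_{X_{ij}}^{X_{i,j-1}}\big(1-\mathbb 1[z>0]-\mathbb 1[z<\delta_{ij}]\big)\,dz .$$

This determines the sign of $\rho_{ij}$:

- In $\mathcal R$ we have $\delta_{ij}\le\delta_{kl}\le0$, so $\rho_{ij}\ge0$.
- If $i>k$ and $j>l$, then $\delta_{ij}\ge\delta_{k+1,l+1}\ge0$, so $\rho_{ij}\le0$.
- If $i>k$ and $j\le l$, then $X_{ij}\ge X_{il}\ge0$, so $\rho_{ij}\le0$.
- If $i\le k$ and $j>l$, then $Y_{ij}\ge Y_{kj}\ge0$, so $\rho_{ij}\le0$.

The last two cases also give $X_{i0}\ge0$ for $i>k$, and $Y_{0j}\ge0$ for $j>l$. So (8) is at least

$$\sum_{i\le k}\min\{X_{i0},0\}+\sum_{j\le l}\min\{Y_{0j},0\}-\sum_{\mathcal R}\rho_{ij}.$$

Finally, $X_{il}\le0$ for $i\le k$, and $Y_{kj}\le0$ for $j\le l$. Telescoping gives

$$\sum_{\mathcal R}\rho_{ij}=\sum_{\mathcal R}w_{ij}-\sum_{i\le k}X^+_{i0}-\sum_{j\le l}Y^+_{0j},$$

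so the lower bound equals (7). ∎

## D Proof of Proposition 2

We count the penalties with values in $\{0,\dots,K\}$ that have a description with at most $n$ variables in total, where $n\ge p$.

By Heller's bound [7], at most $n^2+n+1$ constraints are needed, and their right-hand sides can be taken in $[-n,n]$. So there are $2^{O(n^3)}$ feasible sets.

For a fixed feasible set and weights $\theta=(d,e)$, the penalty is determined by the signs of $\theta^T\beta-j$, over all binary $\beta$ and $j\in\{0,\dots,K\}$. These define at most $h=2^n(K+1)$ hyperplanes in at most $n$ dimensions, which have at most $(2h+1)^n=2^{O(n^2)}$ sign patterns. So there are $2^{O(n^3)}$ such penalties.

For $K$ distinct nonempty groups, $K-F(s)$ counts the groups contained in the complement of the support. By Möbius inversion, $F$ determines the groups. This gives

$$\binom{2^p-1}{K}\ge2^{K(p/2-1)}\ge2^{pK/4}$$

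distinct penalties, so one of them needs $n^3=\Omega(pK)$. ∎

## References

[1] A. Alekseev, M. Podkopaeva and A. Szenes. The Horn problem and planar networks. arXiv:1207.0640.

[2] M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. arXiv:1909.08539.

[3] M. Dinitz and G. Kortsarz. Matroid secretary for regular and decomposable matroids. *SIAM J. Comput.*, 43, 2014.

[4] M. El Halabi and V. Cevher. A totally unimodular view of structured sparsity. *AISTATS*, 2015. arXiv:1411.1990.

[5] F. V. Fomin, P. A. Golovach, D. Lokshtanov and S. Saurabh. Spanning circuits in regular matroids. arXiv:1607.05516.

[6] T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. System Sci.*, 57, 1998.

[7] I. Heller. On linear systems with integral valued solutions. *Pacific J. Math.*, 7, 1957.

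[8] B. M. P. Jansen and S. Kratsch. A structural approach to kernels for ILPs: Treewidth and total unimodularity. arXiv:1506.07729.

[9] S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *J. ACM*, 67, 2020.

[10] M. Nägele, R. Santiago and R. Zenklusen. Congruency-constrained TU problems beyond the bimodular case. *SODA*, 2022.

[11] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[12] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 142, 2013.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] P. D. Seymour. Decomposition of regular matroids. *J. Combin. Theory Ser. B*, 28, 1980.

[15] Z. Sheng and M. Xiao. Polynomial-size multicut-mimicking networks and polynomial kernels for Edge Multiway Cut and Edge Multicut. arXiv:2612.22821.

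[16] M. Wahlström. Representative set statements for delta-matroids and the Mader delta-matroid. arXiv:2306.03605.
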